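# Smoothed Causal Discovery Under Unmeasured Confounding: Weak Random Edges Identify Linear Models with Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unmeasured confounding, Gaussian data usually determine a causal graph only up to equivalence, and searches for the equivalence class can stop at local optima. We show that a small random perturbation removes both obstacles in large systems. Take any acyclic linear Gaussian model with direct effects $\delta$ and error covariance $\beta$ such that $I-\delta$, $\beta$ and their inverses have bounded absolute row and column sums. It may contain bows, violate faithfulness, and be unidentifiable even when its graph is known. Add a sparse background of weak, independent, sign-symmetric edges of unknown location and type, with many arrowheads at every variable. Given only the scale of the background and the bound on the sums, a polynomial-time procedure then estimates every direct effect and every off-diagonal error covariance of the original model. For fixed accuracy and background strength, it uses $O(k\log d)$ samples on $d$ variables with about $k$ background edges each, provided $\log^4 d\ll k\ll d/\log d$. This order is optimal for $k\le d^{1/3}$. The spectral norm of the perturbation may tend to zero.

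## 1 INTRODUCTION

An association between two variables may come from a causal effect in either direction, a hidden common cause, or both. Linear structural equation models (SEMs) record these possibilities in an acyclic directed mixed graph (ADMG). With Gaussian errors, very different ADMGs can induce the same distribution. The ambiguity is most severe for a *bow*, a pair joined by both a directed and a bidirected edge, where even the correct graph need not determine the effect.

Bhattacharya et al. (2021) turned the search over ancestral, arid and bow-free ADMGs into a continuous program. Their guarantee concerns a global optimum, which the optimizer may miss, and it yields an equivalence class. The approach has since been extended to singular models (Zhou et al., 2026) and cyclic models (Khorasani et al., 2026). Asiaee et al. (2026) prove that sparsest representations generically recover the algebraic equivalence class when the generating graph has a generically finite-to-one parameterization. Their statistical results fix the dimension, and their algorithm is guaranteed to reach such a representation only from a nearby start. Other guarantees use non-Gaussian errors on bow-free graphs (Wang and Drton, 2023) or low-rank confounding (Frot et al., 2019; Yu and Honorio, 2026).

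We ask whether these obstacles survive a small random perturbation, in the spirit of smoothed analysis (Spielman and Teng, 2004). An adversary chooses an acyclic SEM, the *backbone*, subject only to bounds on absolute row and column sums. Nature then adds a sparse *background* of weak, independent edges with random signs, placing many arrowheads at every variable. The analyst knows the scale of this background, but not the location, direction or type of any edge. We prove that every edge coefficient of the backbone can be estimated in polynomial time. If its nonzero coefficients are bounded away from zero, its ADMG is recovered exactly, including all orientations and all bows. To our knowledge, this is the first polynomial-time guarantee from Gaussian observational data in which the strong edges may form an arbitrary, unidentifiable ADMG.

Two lines of work are closest in spirit. Janzing and Schölkopf (2018) and Rendsburg et al. (2022) use randomly drawn mechanisms to estimate a scalar measure of confounding when the causal direction is given. Kolesár et al. (2015), Bowden et al. (2015) and O'Connor and Price (2018) aggregate many possibly invalid instruments that are known to lie upstream. Here no variable is known to be upstream of another, and a candidate instrument may itself have strong, confounded neighbors.

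Several tools are borrowed. The leave-one-out expansion around a self-consistent approximation comes from random matrix theory (see Ajanki et al., 2019). Our linear programs follow Cai et al. (2011). Sparsity is used to undo a mixing matrix, as in dictionary learning (Spielman et al., 2012). Acyclicity is used to label the resulting components, as in Shimizu et al. (2006).

Section 2 gives an example and Section 3 defines the model. Section 4 describes what the background reveals, and Section 5 gives the algorithm and main theorem. Section 6 contains lower bounds. Proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

Suppose two genes satisfy $V_1\to V_2$ and $V_1\leftrightarrow V_2$. Their covariance matrix is compatible with every value of the effect $\delta_{12}$, and with the reverse direction.

Now attach a third gene by one weak edge. To first order, its covariances with $(V_1,V_2)$ point in one of four directions.

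| Weak edge has | Direction |
|---|---|
| an arrowhead at $V_1$ | $(1,\delta_{12})$ |
| an arrowhead at $V_2$ | $(0,1)$ |
| a tail at $V_1$ | $(\Sigma_{11},\Sigma_{12})$ |
| a tail at $V_2$ | $(\Sigma_{12},\Sigma_{22})$ |

The first slope is the causal effect, whereas the third is the confounded regression coefficient. The analyst does not know which row applies.

Second-order correlations separate arrowheads from tails. Two neighbors with arrowheads at $V_1$ meet at a collider, which transmits no correlation. A child of $V_1$ does become correlated with the other neighbors of $V_1$. Each such correlation is tiny, but a sum over many neighbors is detectable. Once the tails are removed, acyclicity determines which remaining direction belongs to which gene.

In a large system, the weak neighbors of $V_1$ are mixed with those of its strong neighbors, and the same mixing occurs at the far end of each weak edge. We undo this mixing for all variables at once.

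## 3 LINEAR SEMs WITH A RANDOM BACKGROUND

We write $\|M\|$ for the spectral norm, $\|M\|_{\max}$ for the largest absolute entry, and $\|M\|_{\rm row}$ for the largest Euclidean norm of a row. The largest absolute row or column sum is $\|M\|_{\rm sum}$. This norm is submultiplicative and dominates $\|M\|$. Absolute values and other scalar functions act entrywise.

### 3.1 The Backbone

A linear Gaussian SEM has equations $V_v\leftarrow\sum_u\delta_{uv}V_u+\epsilon_v$ with $\epsilon\sim N(0,\beta)$. Its covariance matrix is
$$\Sigma=(I-\delta)^{-T}\beta(I-\delta)^{-1}.$$
We take $\delta=\delta^0+\delta^1$ and $\beta=\beta^0+\beta^1$, where the backbone $(\delta^0,\beta^0)$ is deterministic. Let $A=(I-\delta^0)^{-1}$ be its matrix of total effects, and let $\kappa\ge2$.

**Assumption 1 (bounded influence).** The support of $\delta^0$ is acyclic, $\beta^0$ is positive definite, and each of $I-\delta^0$, $A$, $\beta^0$ and $(\beta^0)^{-1}$ has $\|\cdot\|_{\rm sum}\le\kappa$.

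This assumption excludes no ADMG. With $\kappa$ independent of $d$, it covers any disjoint union of acyclic SEMs drawn from a finite list. It also covers connected systems. For example, let $\beta^0$ be bounded and diagonally dominant with a fixed margin. Then $\delta^0$ may be any acyclic matrix with $\|\delta^0\|_{\rm sum}$ bounded away from one from below, or any with bounded coefficients, degrees and directed path lengths.

### 3.2 The Background

The matrices $\delta^1$ and $\beta^1$ have zero diagonals. The background coefficients are $\delta^1_{uv}$ for $u\ne v$ and $\beta^1_{uv}=\beta^1_{vu}$ for $u<v$. They are described by a size $w$, a density $p$, a degree $k$, and the resulting strength $\sigma=w\sqrt k$.

**Assumption 2 (weak random edges).** The background coefficients are independent and symmetrically distributed about zero, and:

(a) each coefficient $\xi$ satisfies $|\xi|\le w$ and $\mathbb E|\xi|\le pw$;

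(b) the sum of $\mathbb E|\xi|$ over the coefficients incident to any variable is at most $kw$;

(c) for every $u$, $\ \sum_v\mathbb E[(\delta^1_{vu})^2+(\beta^1_{vu})^2]\ge\sigma^2/\kappa$.

In the simplest case, each coefficient is $\pm w$ with probability $p$ and zero otherwise, and $k=3pd$. In general, the distributions are unknown and may differ between coefficients. They may respect a causal order, so that the perturbed graph is again an ADMG, but this is not required. The background may also be purely bidirected.

### 3.3 The Regime

Let $d\ge3$, put $\ell=\log d$, and fix an accuracy $\varepsilon\in(0,1)$. We observe $2n$ independent samples from one realization of the perturbed model. For a sufficiently large absolute constant $C_0$, set $\eta=(\varepsilon\sigma)^{C_0}$ and assume
$$\sigma\le\kappa^{-8},\qquad p\le\eta/\ell,\qquad k\ge\ell^4/\eta,\qquad n\ge k\ell/\eta.\tag{1}$$
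All parameters other than $C_0$ may depend on $d$.

We write $x\lesssim y$ or $x=O(y)$ in Sections 4 and 5 and their proofs when $|x|\le\sigma^{-C}y$, for an absolute constant $C$ that does not depend on $C_0$. This absorbs absolute constants and fixed powers of $\kappa$. "With high probability" means with failure probability at most $d^{-c}$, where $c$ can be made any prescribed constant by adjusting the other absolute constants.

With high probability, $\|\delta^1\|$ and $\|\beta^1\|$ are at most $4\sigma$, and the perturbed model is well defined. Outside this event the data may be arbitrary.

## 4 ALGEBRAIC STRUCTURE OF THE COVARIANCE MATRIX

The covariance matrix separates into three scales: the backbone, paths with one weak edge, and a remainder. Call a matrix *negligible* if it equals $E'+E''$ with
$$\|E'\|_{\rm row}\lesssim\sqrt\eta,\qquad \|E''\|_{\max}\lesssim\sqrt{\eta/k}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 and (1) hold. There are deterministic diagonal matrices $\Delta_h\ge0$, $D_h$ and $D_t$, and random $d\times d$ matrices $Z_h,Z_t$, with the following properties. The diagonal entries of $D_h$ lie in $[\kappa^{-9},\kappa^8]$ and those of $D_t$ in $[0,\kappa^8]$. The matrix $\bar\beta=\beta^0+\Delta_h$ and its inverse have $\|\cdot\|_{\rm sum}\le\kappa^2$. Stack $Z_h,Z_t$ into $Z$, put $D=\operatorname{diag}(D_h,D_t)$, and define*
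$$L=A^T\bar\beta A,\qquad Y=A^TZ_h+LZ_t,$$
$$G=A^TD_hA+LD_tL,\qquad F=A^TD_hAZ_t+LD_tY.$$
*Then, with high probability:*

*(a) $\|Z\|\lesssim1$, $\|Z\|_{\max}\lesssim k^{-1/2}$, and every row of $Z$ has $\ell_1$ norm $\lesssim\sqrt k$;*

*(b) $\|ZZ^T-D\|_{\max}\lesssim\sqrt\eta$, and $\sum_l|Z_{il}||Z_{jl}|\lesssim\eta$ for $i\ne j$;*

*(c) $\|\Sigma-L\|_{\max}\lesssim\sqrt{\ell/k}$, and up to negligible matrices,*
$$\Sigma=L+\sigma Y,\qquad Y(\Sigma-L)=\sigma G+\sigma^2F.$$

Row $u$ of $Z_h$ comes from the weak edges with an arrowhead at $V_u$. Row $u$ of $Z_t$ comes from those with a tail there. Part (b) says that all these rows have nearly disjoint supports. Because colliders block paths, arrowheads and tails enter $F$ differently. The next lemma uses this difference to isolate the arrowheads. Here $\operatorname{med}$ is the entrywise median.

**Lemma 1.** *Let $M=A^TD_h\bar\beta^{-1}D_hA$ and $\mu=\operatorname{diag}(\min\{1,1/(D_h)_{uu}\})$. Then*
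$$B:=GL^{-1}Y-F=A^TD_h\bar\beta^{-1}Z_h,\tag{2}$$
$$J:=M^{-1}B=(I-\delta^0)D_h^{-1}Z_h,\tag{3}$$
$$\operatorname{med}\big(A^T,\ (I-\delta^0)D_h^{-1},\ 0\big)=\mu.\tag{4}$$

Identity (2) removes the tails. Identity (3) removes the confounding, and it is usable because $M\approx BY^T$. Identity (4) replaces the search over causal orders. It is a Lipschitz form of the familiar fact that the entrywise product of a triangular matrix and its inverse transpose is the identity.

## 5 SMOOTHED CAUSAL DISCOVERY

### 5.1 The Procedure

Set
$$\gamma=k^{-1/4},\qquad\tau=\eta^{1/8}k^{-1/2},\qquad\omega=\varepsilon/(8\kappa^5).$$
Let $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$, let $\operatorname{clip}(x)=\operatorname{med}(-\gamma,x,\gamma)$, and let $\psi=\operatorname{clip}\circ\operatorname{soft}_\tau$. The map $\psi$ extracts the middle scale.

Let $\operatorname{Solve}(P,Q)$ be a minimizer of $\|\Theta P-Q\|_{\max}$ over matrices $\Theta$ whose rows have $\ell_1$ norm at most $\kappa^{22}$. It is computed by $d$ linear programs.

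**Algorithm 1: Smoothed Discovery**

1. Compute sample covariance matrices $\hat\Sigma,\hat\Sigma'$ from the two halves of the data.
2. $\hat Y\leftarrow\psi(\hat\Sigma/\sigma)$.
3. $\hat F\leftarrow\psi\big(\hat Y\operatorname{clip}(\hat\Sigma')/\sigma^2\big)$.
4. $\hat B\leftarrow\operatorname{Solve}(\hat\Sigma,\hat Y\hat Y^T)\,\hat Y-\hat F$.
5. $\hat J\leftarrow\operatorname{Solve}(\hat B\hat Y^T,I)\,\hat B$.
6. $\hat P\leftarrow\hat J\,\operatorname{med}(\hat Y,\hat J,0)^T$.
7. Set $\hat\delta_{uv}=\operatorname{soft}_\omega(-\hat P_{uv}/\hat P_{vv})$ for $u\ne v$, and $\hat\delta_{vv}=0$.
8. Return $\hat\delta$ and $\hat\beta=(I-\hat\delta)^T\hat\Sigma(I-\hat\delta)$.

Besides the data, the inputs are $\kappa,k,\sigma$ and $\varepsilon$. The procedure uses a fixed number of matrix products and $2d$ linear programs.

### 5.2 Recovery of the Backbone

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Take any backbone satisfying Assumption 1 and any background satisfying Assumption 2, in the regime (1). With probability at least $1-d^{-10}$ over the background and the data, Algorithm 1 returns estimates with*
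$$\max_{u,v}|\hat\delta_{uv}-\delta^0_{uv}|\le\varepsilon,\qquad\max_{u\ne v}|\hat\beta_{uv}-\beta^0_{uv}|\le\varepsilon.$$
*On the same event, the support of $\hat\delta$ is contained in that of $\delta^0$, and is therefore acyclic.*

**Corollary 2.1.** *If, in addition, every edge coefficient of the backbone exceeds $2\varepsilon$ in absolute value, then thresholding the estimates at $\varepsilon$ recovers the backbone ADMG exactly.*

**Corollary 2.2.** *There is an absolute constant $c>0$ such that the following holds for fixed $\kappa$ and all large $d$. Perturb each off-diagonal coefficient of a backbone satisfying Assumption 1 independently, with probability $d^{-1/2}$, by a uniform sign times $d^{-1/4-c}/\sqrt3$. With probability $1-o(1)$, both perturbation matrices have spectral norm at most $4d^{-c}$, and Algorithm 1 estimates all edge coefficients to within $d^{-c}$ from $2d$ samples.*

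Corollary 2.1 is immediate. For Corollary 2.2, take $c=1/(6C_0)$, $\varepsilon=\sigma=d^{-c}$, $k=3\sqrt d$ and $n=d$. Then $\eta=d^{-1/3}$ and (1) holds.

## 6 LOWER BOUNDS

Consider two backbones in which $V_3,\dots,V_d$ are isolated with unit variance.

- In the first, $V_1\leftrightarrow V_2$, with unit error variances and error covariance $1/2$.
- In the second, $V_1\to V_2$, with coefficient $1/2$ and independent errors of variances $1$ and $3/4$.

They have the same covariance matrix, and both satisfy Assumption 1 with $\kappa=4$.

**Theorem 3.** *Let $d\to\infty$ through even values, with $\kappa=4$, $\sigma\le4^{-8}$, $\log^2d\le k\le d^{1/3}$ and $p=k/d$.*

*(a) There are an absolute constant $c>0$ and a background satisfying Assumption 2 such that, with at most $c\,k\log d/\sigma^2$ samples, the total variation distance between the laws of the data under the two backbones tends to zero.*

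*(b) There is a background satisfying Assumption 2, except for part (c) at the single variable $V_1$, under which the two backbones always give the same covariance matrix.*

For fixed $\sigma$ and $\varepsilon<1/4$, the sample order $k\log d$ in Theorem 2 is therefore optimal in this range. The requirement of arrowheads at every variable cannot be dropped.

## 7 CONCLUSION

For linear Gaussian models with bounded influence, a sparse background of weak random edges with arrowheads at every variable resolves both non-identifiability and the computational problem of discovery. The graph of strong edges need not be ancestral, arid or bow-free.

The result is asymptotic in character. We have not optimized the exponents, and we make no claim about performance on small datasets. The assumptions exclude pervasive confounders with large row sums, as well as backgrounds with coordinated signs. It remains open whether the bounds on sums can be replaced by spectral bounds for sparse backbones.

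# APPENDIX

Appendix A proves the expansion of the covariance matrix. Appendix B analyzes the algorithm, and Appendix C proves the lower bounds.

## A PROOF OF THEOREM 1

### A.1 Linearization

Give each variable two indices, a *head* and a *tail*, and list the heads first. Define the symmetric $2d\times2d$ matrices
$$\mathcal H=\begin{pmatrix}-\beta^0&(I-\delta^0)^T\\ I-\delta^0&0\end{pmatrix},\qquad R=\begin{pmatrix}\beta^1&(\delta^1)^T\\ \delta^1&0\end{pmatrix}.$$
Block multiplication gives
$$\mathcal S:=(\mathcal H-R)^{-1}=\begin{pmatrix}0&(I-\delta)^{-1}\\(I-\delta)^{-T}&\Sigma\end{pmatrix}.$$
Let $\Pi$ be the $2d\times d$ matrix selecting the tail indices, so that $\Sigma=\Pi^T\mathcal S\Pi$.

The matrix $R$ has zero diagonal and independent symmetric entries above it. Put $s_{ij}=\mathbb ER_{ij}^2$. Assumption 2 gives $s_{ij}\le pw^2$ and $\sum_js_{ij}\le\sigma^2$. Corollary 3.12 of Bandeira and van Handel (2016), for such a matrix with entries bounded by $w$, gives
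$$\Pr(\|R\|>3\sigma+t)\le2d\,e^{-t^2/(Cw^2)}.$$
Taking $t=\sigma$ shows that $\|R\|\le4\sigma$ with high probability. We work on this event, where $\beta$ is positive definite and $I-\delta$ is invertible.

Let $R^{(i)}$ be $R$ with row and column $i$ set to zero. Put $\mathcal S^{(i)}=(\mathcal H-R^{(i)})^{-1}$ if $\|R^{(i)}\|\le4\sigma$, and $\mathcal S^{(i)}=0$ otherwise. This matrix is independent of column $i$ of $R$. Since $\|R^{(i)}\|\le\|R\|$ and $\|\mathcal H^{-1}\|\le\kappa^4$, both $\mathcal S$ and $\mathcal S^{(i)}$ have norm at most $\kappa^5$.

Define the diagonal matrix $\Delta_h$ by
$$(\Delta_h)_{uu}=\sum_v\mathbb E(\delta^1_{vu})^2\,\big[A^T(\beta^0+\Delta_h)A\big]_{vv}.$$
The right side preserves nonnegative diagonals and is a contraction with constant at most $\sigma^2\kappa^2$. There is thus a unique solution, with entries in $[0,2\sigma^2\kappa^3]$. A Neumann series gives the stated bounds on $\bar\beta$ and its inverse. It follows that $\|L\|_{\rm sum},\|L^{-1}\|_{\rm sum}\le\kappa^4$.

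With $\Delta=\operatorname{diag}(\Delta_h,0)$, put
$$\mathcal L=(\mathcal H-\Delta)^{-1}=\begin{pmatrix}0&A\\A^T&L\end{pmatrix},\qquad\text{so that }\|\mathcal L\|_{\rm sum}\le\kappa^5.$$
For a matrix $K$, let $\Gamma(K)$ be diagonal with entries $\sum_js_{ij}(K\mathcal L)_{jj}$. By construction $\Gamma(I)=\Delta$. The resolvent identity gives
$$\mathcal S=\mathcal L+\mathcal L(R-\Delta)\mathcal S.\tag{5}$$

### A.2 Concentration for One Column

**Lemma 2.** *Let $r$ be column $i$ of $R$. Let the vector $f$ and the matrix $Q$ be independent of $r$. With high probability, $\|r\|_1\lesssim\sqrt k$ and*
$$|r^Tf|\lesssim\sqrt{\ell/k}\,\|f\|_2,\tag{6}$$
$$|r^Tf|\lesssim k^{-1/2}\big(\sqrt{p\ell}\,\|f\|_2+\ell\|f\|_\infty\big),\tag{7}$$
$$|r|^T|f|\lesssim k^{-1/2}\big(p\|f\|_1+\ell\|f\|_\infty\big),\tag{8}$$
$$\Big|r^TQr-\sum_js_{ij}Q_{jj}\Big|\lesssim\sqrt{\ell/k}\,\|Q\|.\tag{9}$$

*Proof.* Condition on $f$ and $Q$. Hoeffding's inequality gives (6), and Bernstein's gives (7). A sum of independent variables in $[0,b]$ is, with high probability, at most twice its mean plus $Cb\ell$. This gives (8) and the bound on $\|r\|_1$. In particular, $\|r\|_2^2\le w\|r\|_1\lesssim1$.

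For (9), condition also on $|r|$. The matrix with entries $|r_j|Q_{jl}|r_l|$ has Frobenius norm at most $w\|r\|_2\|Q\|$ and spectral norm at most $w^2\|Q\|$. The Hanson–Wright inequality for the random signs gives
$$\Big|r^TQr-\sum_jr_j^2Q_{jj}\Big|\lesssim(w\sqrt\ell+w^2\ell)\|Q\|.$$
Bernstein's inequality gives the same bound for $\sum_j(r_j^2-s_{ij})Q_{jj}$, whose variance is at most $w^2\sigma^2\|Q\|^2$. ∎

We apply the lemma polynomially many times and take a union bound.

### A.3 Leaving One Index Out

**Lemma 3.** *Let $K$ be deterministic with $\|K\|_{\rm sum}\lesssim1$. With high probability, $\|\mathcal S-\mathcal L\|_{\max}\lesssim\sqrt{\ell/k}$, and*
$$RK\mathcal S-RK\mathcal L-\Gamma(K)\mathcal S$$
*is negligible.*

*Proof.* Fix $i$. Let $e$ be the $i$th coordinate vector and $r=Re$. Then
$$\mathcal S=\mathcal S^{(i)}+\mathcal S^{(i)}(re^T+er^T)\mathcal S.\tag{10}$$
Row $i$ of $RK\mathcal S$ is therefore
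$$r^TK\mathcal S=r^TK\mathcal S^{(i)}+(r^TK\mathcal S^{(i)}r)\,e^T\mathcal S+(r^TK\mathcal S^{(i)}e)\,r^T\mathcal S.\tag{11}$$
By (6), the entries of the first term and the Euclidean norm of the third are $O(\sqrt{\ell/k})$.

Put $m=\|\mathcal S-\mathcal L\|_{\max}$. By (10), the matrix $K(\mathcal S-\mathcal S^{(i)})$ has rank at most two and norm $O(1)$. The absolute values of its diagonal entries thus sum to $O(1)$. Using $s_{ij}\le w^2$ and (9), we get
$$|r^TK\mathcal S^{(i)}r-\Gamma(K)_{ii}|\le\sigma^2\|K\|_{\rm sum}\,m+O(\sqrt{\ell/k}).\tag{12}$$

First take $K=I$. Equations (11) and (12) give
$$\|(R-\Delta)\mathcal S\|_{\max}\le\sigma^2\kappa^5m+O(\sqrt{\ell/k}).$$
By (5), $m\le\sigma^2\kappa^{10}m+O(\sqrt{\ell/k})$. Since $\sigma^2\kappa^{10}\le1/2$,
$$m\lesssim\sqrt{\ell/k},\qquad\|R\mathcal S-\Delta\mathcal L\|_{\max}\lesssim\sqrt{\ell/k}.\tag{13}$$

For general $K$, equations (11)–(13) show that $r^TK\mathcal S$ equals $r^TK\mathcal S^{(i)}+\Gamma(K)_{ii}e^T\mathcal S$ up to a row of Euclidean norm $O(\sqrt{\ell/k})$. It remains to replace $\mathcal S^{(i)}$ by $\mathcal L$. Define
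$$E=\mathcal S^{(i)}-\mathcal L+\Delta_{ii}\mathcal S^{(i)}ee^T\mathcal L.$$
This matrix is independent of $r$ and has norm $O(1)$. By (10),
$$E=(\mathcal S-\mathcal L)-\mathcal S^{(i)}re^T\mathcal S-\mathcal S^{(i)}e\,(r^T\mathcal S-\Delta_{ii}e^T\mathcal L).$$
Hence (6) and (13) give $\|E\|_{\max}\lesssim\sqrt{\ell/k}$. Applying (7) to the columns of $KE$ yields
$$\|r^TKE\|_\infty\lesssim k^{-1/2}\big(\sqrt{p\ell}+\ell^{3/2}k^{-1/2}\big)\lesssim\sqrt{\eta/k}.$$
Finally,
$$r^TK\mathcal S^{(i)}=r^TK\mathcal L+r^TKE-\Delta_{ii}(r^TK\mathcal S^{(i)}e)\,e^T\mathcal L.$$
By (6), the last term has Euclidean norm $O(\sqrt{\ell/k})$. Since $\ell/k\le\eta$, the lemma follows. ∎

### A.4 Completing the Proof

Take
$$K=\mathcal L\Pi\Pi^T,\qquad Z=\sigma^{-1}R\mathcal L\Pi,\qquad D=\sigma^{-2}\Gamma(K).$$
Then $D_{ii}=\sigma^{-2}\sum_js_{ij}\|\Pi^T\mathcal Le_j\|_2^2$. The columns of $\Pi^T\mathcal L=(A^T\ \ L)$ have norms in $[\kappa^{-4},\kappa^4]$. Assumption 2(b) and (c) give the stated bounds on $D$.

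Part (a) follows from the corresponding bounds on $R$ and from $\|\mathcal L\|_{\rm sum}\lesssim1$.

For (b), apply (9) with $Q=K\mathcal L$ to control the diagonal of $ZZ^T$. For $i\ne j$, let $r_i,r_j$ be the corresponding columns of $R$ and put $f=|\mathcal L\Pi|\,|\mathcal L\Pi|^T|r_j|$. Then
$$\sum_l|Z_{il}||Z_{jl}|\le\sigma^{-2}|r_i|^Tf,\qquad\|f\|_1\lesssim\sqrt k,\qquad\|f\|_\infty\lesssim k^{-1/2}.$$
Coordinate $j$ of $r_i$ contributes $O(1/k)$. The other coordinates are independent of $r_j$, so the argument for (8) bounds their contribution by $O(p+\ell/k)=O(\eta)$. This also controls the off-diagonal entries of $ZZ^T$.

For (c), left multiplication by a matrix with $\|\cdot\|_{\rm sum}\lesssim1$ preserves negligibility, as does selecting columns. Write $\simeq$ for equality up to a negligible matrix. Lemma 3 with $K=I$, together with (5), gives $\mathcal S\simeq\mathcal L+\mathcal LR\mathcal L$. Thus
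$$\mathcal S\Pi\simeq\mathcal L\Pi+\sigma\mathcal LZ.$$
Since $Y=\Pi^T\mathcal LZ$, this gives $\Sigma\simeq L+\sigma Y$. Lemma 3 with our choice of $K$ gives
$$\begin{aligned}Y(\Sigma-L)&=\sigma^{-1}\Pi^T\mathcal L\,(RK\mathcal S-RK\mathcal L)\,\Pi\\&\simeq\sigma\,\Pi^T\mathcal LD\mathcal S\Pi\\&\simeq\sigma\,\Pi^T\mathcal LD\mathcal L\Pi+\sigma^2\,\Pi^T\mathcal LD\mathcal LZ.\end{aligned}$$
By block multiplication, the last line is $\sigma G+\sigma^2F$. The bound on $\|\Sigma-L\|_{\max}$ is contained in Lemma 3. ∎

## B ANALYSIS OF THE ALGORITHM

### B.1 Proof of Lemma 1

We have
$$GL^{-1}Y=A^TD_hA\,(L^{-1}A^TZ_h+Z_t)+LD_tY,\qquad AL^{-1}A^T=\bar\beta^{-1}.$$
Subtracting $F$ gives (2). Multiplying by $M^{-1}=A^{-1}D_h^{-1}\bar\beta D_h^{-1}A^{-T}$ gives (3).

Entry $(u,v)$ of the left side of (4) is the median of $A_{vu}$, $(I-\delta^0)_{uv}/(D_h)_{vv}$ and $0$. If $u\ne v$ and the first two numbers were both nonzero, the backbone would contain a directed path from $v$ to $u$ and an edge from $u$ to $v$. Acyclicity rules this out, so the median is zero. If $u=v$, then $A_{uu}=(I-\delta^0)_{uu}=1$, and the median is $\mu_{uu}$. ∎

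### B.2 Three Stability Lemmas

We use one elementary fact repeatedly. If $|x-y|\le t$, then $\operatorname{soft}_t(x)$ lies between $0$ and $y$, and
$$|\operatorname{soft}_t(x)-y|\le\min(|y|,2t).\tag{14}$$

**Lemma 4.** *Let $x=f+y+e'+e''$ be vectors with $\|y\|_\infty\le\gamma$ and $\|e''\|_\infty\le\tau$. Then*
$$\|\psi(x)-y\|_2\le\|e'\|_2+\sqrt{2\gamma\|f\|_1}+\sqrt{2\tau\|y\|_1}.$$

*Proof.* The map $\psi$ is 1-Lipschitz and bounded by $\gamma$. Coordinatewise, this gives
$$|\psi(x)-\psi(y+e'')|\le|e'|+\min(|f|,2\gamma).$$
By (14), clipping is inactive at $y+e''$, and $|\psi(y+e'')-y|\le\min(|y|,2\tau)$. Now use $\min(a,b)^2\le ab$ and the triangle inequality. ∎

**Lemma 5.** *Let $0<\rho\le1$. Suppose $\Theta P=Q$, the rows of $\Theta$ have $\ell_1$ norm at most $\kappa^{22}$, $\|P^{-1}\|_{\rm sum}\lesssim1$, and $\|X\|\lesssim1$. Suppose also that $\|\hat P-P\|_{\max}$, $\|\hat Q-Q\|_{\max}$ and $\|\hat X-X\|_{\rm row}$ are $O(\rho)$. Then*
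$$\|\operatorname{Solve}(\hat P,\hat Q)\hat X-\Theta X\|_{\rm row}\lesssim\sqrt\rho.$$

*Proof.* Let $\hat\Theta=\operatorname{Solve}(\hat P,\hat Q)$. Since $\Theta$ is feasible, $\|\hat\Theta\hat P-\hat Q\|_{\max}\lesssim\rho$. It follows that $\|(\hat\Theta-\Theta)P\|_{\max}\lesssim\rho$, and then that $\|\hat\Theta-\Theta\|_{\max}\lesssim\rho$. The rows of $\hat\Theta-\Theta$ have $\ell_1$ norm $O(1)$, so their Euclidean norms are $O(\sqrt\rho)$. Finally,
$$\hat\Theta\hat X-\Theta X=\hat\Theta(\hat X-X)+(\hat\Theta-\Theta)X.\qquad∎$$

**Lemma 6.** *On the event of Theorem 1, $\|\operatorname{med}(Y,J,0)-\mu Z_h\|_{\rm row}\lesssim\sqrt\eta$.*

*Proof.* Fix $u$. Write row $u$ of $Y$ as $\sum_ia_iZ_{i\cdot}$ and row $u$ of $J$ as $\sum_ib_iZ_{i\cdot}$, using their defining coefficients. Put $c_i=|a_i|+|b_i|$, so that $\sum_ic_i\lesssim1$. We have $b_i=0$ at tail indices. By (4), row $u$ of $\mu Z_h$ is therefore $\sum_i\operatorname{med}(a_i,b_i,0)Z_{i\cdot}$.

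Fix a column $l$, put $x_i=c_i|Z_{il}|$, and let $i^*$ maximize $x_i$. The median is 1-Lipschitz in the maximum norm, and $\operatorname{med}(ta,tb,0)=t\operatorname{med}(a,b,0)$ for every real $t$. Compare both matrices with the single term indexed by $i^*$. Their $(u,l)$ entries then differ by at most $2\sum_{i\ne i^*}x_i$.

Since $x_i^2\le x_ix_{i^*}$, the square of this bound is at most $4\sum_{i\ne j}x_ix_j$. Sum over $l$ and apply Theorem 1(b). ∎

### B.3 Proof of Theorem 2

Work on the event of Theorem 1. Each of $Y,F,B,J$ and $\mu Z_h$ has the form $CZ$ with $\|C\|_{\rm sum}\lesssim1$. They all inherit the bounds in Theorem 1(a). For any two such matrices,
$$\|(CZ)(C'Z)^T-CDC'^T\|_{\max}\lesssim\sqrt\eta.\tag{15}$$
For fixed unit vectors $a,b$, Bernstein's inequality for products of Gaussian variables gives, with high probability,
$$|a^T(\hat\Sigma-\Sigma)b|\lesssim\sqrt{\ell/n}\le\sqrt{\eta/k}.\tag{16}$$
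The same holds for $\hat\Sigma'$.

By (1), $\gamma\ell\le\eta^{1/4}$. For $C_0$ large enough, every quantity below that is $O(\sqrt{\ell/k})$ is at most $\gamma$. Likewise, every quantity that is $O(\eta^{1/4}k^{-1/2})$ is at most $\tau$.

**Line 2.** By Theorem 1(c) and (16), the matrix $\hat\Sigma/\sigma$ equals $L/\sigma+Y$ plus a negligible matrix. Applying Lemma 4 to each row gives
$$\|\hat Y-Y\|_{\rm row}\lesssim\sqrt\eta+\sqrt\gamma+(\tau\sqrt k)^{1/2}\lesssim\eta^{1/16}.$$

**Line 3.** We have $\|\hat\Sigma'-L\|_{\max}\le\gamma$ and $\operatorname{clip}(x)=x-\operatorname{soft}_\gamma(x)$. By (14),
$$\operatorname{clip}(\hat\Sigma')=\hat\Sigma'-L+T,\qquad|T|\le\bar T:=\min(|L|,2\gamma).$$
Therefore
$$\hat Y\operatorname{clip}(\hat\Sigma')=Y(\Sigma-L)+(\hat Y-Y)(\Sigma-L+T)+YT+\hat Y(\hat\Sigma'-\Sigma).$$
We bound the last three terms in turn.

- Since $\|T\|\le\|L\|_{\rm sum}$, the second term has row norms $O(\eta^{1/16})$.
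- For the third, $|YT|\le\sigma^{-1}|\Pi^T\mathcal L|\,|R|\,|\mathcal L\Pi|\,\bar T$. The columns of $|\mathcal L\Pi|\bar T$ are deterministic, with $\ell_1$ norm $O(1)$ and entries $O(\gamma)$. By (8), $\|YT\|_{\max}\lesssim k^{-1/2}(p+\gamma\ell)\lesssim\eta^{1/4}k^{-1/2}$.
- Given the background, $\hat Y$ is independent of $\hat\Sigma'$. By (16), the fourth term has entries $O(\sqrt{\eta/k})$.

Divide by $\sigma^2$ and use Theorem 1(c). Lemma 4, with $f$ a row of $G/\sigma$ and $y$ a row of $F$, gives $\|\hat F-F\|_{\rm row}\lesssim\eta^{1/16}$.

**Line 4.** By (15), $\|\hat Y\hat Y^T-G\|_{\max}\lesssim\eta^{1/16}$. Also $\|\hat\Sigma-L\|_{\max}\lesssim\sqrt\eta$ and $\|GL^{-1}\|_{\rm sum}\le\kappa^{21}$. Lemma 5 with $\Theta=GL^{-1}$, together with (2), gives $\|\hat B-B\|_{\rm row}\lesssim\eta^{1/32}$.

**Line 5.** By (2) and (15), $\|\hat B\hat Y^T-M\|_{\max}\lesssim\eta^{1/32}$. Also $\|M^{-1}\|_{\rm sum}\le\kappa^{22}$. Lemma 5 with $\Theta=M^{-1}$ gives $\|\hat J-J\|_{\rm row}\lesssim\eta^{1/64}$.

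**Lines 6 and 7.** Lemma 6 and the Lipschitz property of the median give
$$\|\operatorname{med}(\hat Y,\hat J,0)-\mu Z_h\|_{\rm row}\lesssim\eta^{1/64}.$$
By (3) and (15),
$$\|\hat P-(I-\delta^0)\mu\|_{\max}\lesssim\eta^{1/64}.$$
Since $\mu_{vv}\ge\kappa^{-8}$, the ratio $-\hat P_{uv}/\hat P_{vv}$ is well defined and within $O(\eta^{1/64})$ of $\delta^0_{uv}$ for $u\ne v$. For $C_0$ large enough, this error is at most $\omega$. By (14),
$$|\hat\delta|\le|\delta^0|,\qquad\|\hat\delta-\delta^0\|_{\max}\le2\omega\le\varepsilon.$$

**Line 8.** We now have $\|I-\hat\delta\|_{\rm sum}\le\kappa$. Since $\bar\beta=(I-\delta^0)^TL(I-\delta^0)$,
$$\|\hat\beta-\bar\beta\|_{\max}\le\kappa^2\|\hat\Sigma-L\|_{\max}+4\kappa^5\omega\le\varepsilon.$$
The matrices $\bar\beta$ and $\beta^0$ agree off the diagonal. A union bound over the events used completes the proof. ∎

## C PROOF OF THEOREM 3

Split $V_3,\dots,V_d$ into two sets $S_1,S_2$ of size $m=(d-2)/2$. Allow three kinds of background edges:

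- bidirected edges between $\{V_1,V_2\}$ and $S_1$;
- directed edges from $S_2$ to $S_1$;
- bidirected edges within $S_2$.

Each is present independently with probability $p$ and has a uniform sign and size $w=\sigma/\sqrt k$. Assumption 2 holds with $\kappa=4$ for $d\ge8$. As in Appendix A.1, $\|R\|\le4\sigma$ with probability $1-o(1)$.

**(a)** Reveal all background coefficients within $S_1\cup S_2$. This cannot decrease the total variation distance. An observation is then equivalent to $(V_1,V_2,\epsilon_{S_1},\epsilon_{S_2})$. The last component is independent of the others and has the same law under both backbones, so we discard it.

Let $W$ be the $2\times m$ matrix of background covariances between $(\epsilon_1,\epsilon_2)$ and $\epsilon_{S_1}$. Let $A_0$ be the leading $2\times2$ block of $A$. Let $\Sigma_0$ be the covariance of $(V_1,V_2)$, which is the same under both backbones. After whitening $(V_1,V_2)$, the observation has covariance
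$$\begin{pmatrix}I&U\\U^T&I\end{pmatrix},\qquad U=\Sigma_0^{-1/2}A_0^TW.$$
It suffices to show that, under either backbone, the law of $N$ observations is close to the standard Gaussian law.

Condition $W$ on the event $\mathcal E=\{\|W\|\le4\sigma\}$, which has probability $1-o(1)$. Let $W'$ be an independent copy, with corresponding matrix $U'$. Write $\phi_Q$ for the density of $N(0,I+Q)$. For symmetric $Q,Q'$ of small norm, Gaussian integration gives
$$\int\phi_Q\phi_{Q'}/\phi_0=\det(I-QQ')^{-1/2}.$$
The chi-squared divergence of the mixture from the standard Gaussian law therefore satisfies
$$1+\chi^2=\mathbb E\det(I-UU'^T)^{-N}\le\mathbb E\exp(CNw^2H).$$
Here $C$ is absolute, and $H$ counts the columns in which both $W$ and $W'$ are nonzero. Without the conditioning, $H$ is binomial with $m$ trials and success probability at most $4p^2$. Hence
$$1+\chi^2\le\Pr(\mathcal E)^{-2}\exp\big(4mp^2e^{CNw^2}\big).$$
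We have $4mp^2\le2d^{-1/3}$. If $Nw^2\le(\log d)/(6C)$, the right side tends to one. Since $w^2=\sigma^2/k$, this proves (a).

**(b)** Delete the background edges at $V_1$. Assumption 2(c) still holds at every other variable. The first row of $W$ is now zero, so $A_0^TW=W$ under both backbones. The joint law of $(V_1,V_2,\epsilon_{S_1},\epsilon_{S_2})$ is thus the same under both. The observed variables are the same linear function of this vector in the two cases. ∎
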